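\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\Kst}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Convergence for the Overparameterized LQR Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of de Oliveira, Siami and Sontag for linear feedforward neural networks (LFFNNs) trained by gradient flow on a linear quadratic regulator (LQR) cost. The theorem says that, at any depth, a stabilizing network stays stabilizing and bounded and converges to a critical point, and that with one hidden layer the limit is the optimal controller for almost every initialization. The paper first bounds the layers by following one vector through the network and applying the Cauchy--Schwarz inequality. It then shows that spurious equilibria are strict saddles without computing any second derivative of the LQR cost. Finally, it replaces the center-stable manifold theorem by one differential inequality. The argument also gives a layer bound whose imbalance term is linear in the depth, and it lowers the required hidden width from the larger of the state and input dimensions to the smaller.
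\end{abstract}

\section{Introduction}

Many learning-based methods of control design write the controller as a neural network and adjust its weights along the gradient of a closed-loop cost. One would like to know that such training keeps the loop stable, that the weights settle, and that the resulting controller is optimal. These questions are already nontrivial when the plant and the activation functions are linear.

For linear feedforward neural networks (LFFNNs), convergence was first studied in least-squares regression. There the flow conserves the differences between Gram matrices of adjacent layers \cite{arora,du}, every solution converges, and with one hidden layer almost every solution reaches a global minimum \cite{bah,chitour}. Gradient methods for the linear quadratic regulator (LQR) form a separate line of work, going back to \cite{levine}. The LQR cost is not convex in the feedback gain, but it is coercive and has a single critical point, so direct optimization of the gain succeeds \cite{bu,fazel,mohammadi}. Both properties are lost once the gain is written as a product $K_N\cdots K_1$.

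De Oliveira, Siami and Sontag \cite{oss} showed that convergence survives this loss. Their main result has three parts: convergence to a critical point at any depth (Theorem 1), the strict saddle property for one hidden layer (Theorem 2), and the resulting almost everywhere convergence to the optimal gain (Corollary 1). Most of their proof is spent on three steps. The layers are bounded through a noncommutative polynomial expansion taken from \cite{bah}. The Hessian is computed term by term, with four additional Lyapunov equations. The saddles are then excluded by applying the center-stable manifold theorem \cite{shub} to the time-one map of a truncated vector field. A later paper \cite{ojs} extends the conclusions to proper analytic costs, and relies on \cite{oss} for saddle avoidance.

The goal of this paper is to prove all three parts with much less work. We keep the outline of \cite{oss} and replace each of those steps by an argument of a few lines.
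\begin{enumerate}
\item As a signal passes through the network, its squared amplification can drop from one layer to the next by at most the norm of a conserved matrix. A large first layer therefore forces a large product.
\item Through each spurious equilibrium there is a line along which the cost is constant while the gradient changes linearly. The Hessian is therefore indefinite.
\item Two solutions that stay near a strict saddle forever cannot start out differing by a multiple of a fixed unstable direction. By Fubini's theorem such solutions form a null set, and no invariant manifold has to be constructed.
\end{enumerate}
No lemma of \cite{oss} is assumed. The only result used beyond textbook material is {\L}ojasiewicz's convergence theorem, which enters exactly as it does in \cite{bah,chitour,oss}, after boundedness has been proved. To our knowledge the first argument is new. The second and third are short forms of known ideas, which are credited where they appear.

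Section \ref{sec:background} collects the background on the LQR cost and on analytic gradient flows. Section \ref{sec:main} defines the training dynamics and states the results, with Theorems \ref{thm:conv} and \ref{thm:saddle} and Corollary \ref{cor:ae} numbered as in \cite{oss}. Section \ref{sec:example} illustrates the second step on a small example, and Section \ref{sec:conclusions} concludes. The proofs are in the two appendices.

\section{Theoretical background}
\label{sec:background}

We write $\|\cdot\|$ for the operator norm. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$; on matrices and tuples of matrices they are taken entrywise. A square matrix is Hurwitz if its spectrum lies in the open left half-plane. A \emph{strict saddle} of a function is a critical point at which the Hessian has a negative eigenvalue. A \emph{null set} is a set of Lebesgue measure zero.

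\subsection{The LQR cost as a function of the gain}

Consider the system $\dot x=Ax+Bu$, where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $(A,B)$ is stabilizable (for instance, controllable). Under the feedback $u=Kx$ the closed-loop matrix is $A_K:=A+BK$, and
\[
\Kst:=\{K\in\R^{m\times n}\mid A_K\text{ is Hurwitz}\}
\]
is open and nonempty. Fix symmetric positive definite matrices $Q$ and $R$. For $K\in\Kst$, the cost is $J(K):=\tr P_K$, where $P_K\succ0$ is the unique solution of
\begin{equation}
\label{eq:lyap}
A_K^\top P_K+P_KA_K+K^\top RK+Q=0.
\end{equation}
This is the expectation of $\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$ when $\Sigma_0:=\mathbb{E}[x(0)x(0)^\top]=I$. Full state feedback and $\Sigma_0=I$ are the standing assumptions of the theorems in \cite{oss}; see also Remark \ref{rem:general}.

Only three facts about $J$ will be needed. They are well known (see \cite[Section 3.4]{bu}), and the standard argument is included in Appendix \ref{apx:proofs}.

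\begin{proposition}
\label{prop:lqr}
The LQR cost has the following properties:
\begin{enumerate}
\item[(a)] $J$ is real analytic on $\Kst$;
\item[(b)] every sublevel set $\{K\in\Kst\mid J(K)\le\alpha\}$ is compact;
\item[(c)] $J$ has exactly one critical point $K^*$, and it is the global minimizer.
\end{enumerate}
\end{proposition}

\subsection{Analytic gradient flows}

The critical points of an overparameterized cost are in general not isolated, so LaSalle's principle alone does not give convergence to a point. The usual tool for this is the following.

\begin{proposition}[{\L}ojasiewicz \cite{loj}; see also \cite{absil}]
\label{prop:loj}
Let $F$ be real analytic on an open set $\Omega\subseteq\R^p$. A solution of $\dot x=-\nabla F(x)$ that lies in a compact subset of $\Omega$ for all $t\ge0$ converges to a critical point of $F$.
\end{proposition}

\section{Training a feedback law through LFFNNs}
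\label{sec:main}

An LFFNN with $N$ layers is a tuple $\K=(K_1,\dots,K_N)$ with $K_i\in\R^{\kappa_i\times\kappa_{i-1}}$, $\kappa_0=n$ and $\kappa_N=m$. It implements the gain $\Kb:=K_N\cdots K_1$. In \cite{oss} all hidden widths satisfy $\kappa_i\ge\max(m,n)$. Here they are arbitrary unless stated otherwise.

\begin{definition}
The set of stabilizing networks is the open set $\Omega:=\{\K\mid\Kb\in\Kst\}$. The overparameterized cost is $F(\K):=J(\Kb)$ for $\K\in\Omega$, and its gradient flow is $\dot\K=-\nabla F(\K)$.
\end{definition}

A constant learning rate would only rescale time. By the chain rule, with empty products equal to the identity, the flow is
\begin{equation}
\label{eq:flow}
\dot K_i=-(K_N\cdots K_{i+1})^\top\,\nabla J(\Kb)\,(K_{i-1}\cdots K_1)^\top,\qquad i=1,\dots,N.
\end{equation}

\subsection{From the conservation law to bounded layers}

We start from the familiar conservation law of linear networks \cite{arora,chitour,du,oss}.

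\begin{lemma}
\label{lem:conserve}
The matrices
\begin{equation}
\label{eq:C}
\C_i:=K_iK_i^\top-K_{i+1}^\top K_{i+1},\qquad i=1,\dots,N-1,
\end{equation}
are constant along every solution of \eqref{eq:flow}.
\end{lemma}

Since the cost does not increase, Proposition \ref{prop:lqr}(b) bounds the product $\Kb$. The difficulty is to pass from the product to its factors, and the next inequality does so.

\begin{lemma}
\label{lem:layers}
Let $K_1,\dots,K_N$ be any real matrices of compatible sizes, define $\C_i$ by \eqref{eq:C}, and let $c:=\sum_{i=1}^{N-1}\|\C_i\|$. Then
\begin{equation}
\label{eq:layers}
\|K_i\|^2\le\|\Kb\|^{2/N}+2c,\qquad i=1,\dots,N.
\end{equation}
\end{lemma}

The reason is easiest to see when all $\C_i$ vanish. For the signals $z_i=K_iz_{i-1}$ one then has
\[
|z_i|^2=\langle z_{i-1},K_i^\top z_i\rangle\le|z_{i-1}|\,|K_i^\top z_i|=|z_{i-1}|\,|z_{i+1}|.
\]
Each layer thus amplifies the signal at least as much as the previous one, and $\|\Kb\|\ge\|K_1\|^N$. In general the squared amplification can drop by at most $\|\C_i\|$ at step $i$.

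The corresponding estimate in \cite{bah,oss} has unspecified constants. The closest explicit result we know is due to Nguegnang, Rauhut and Terstiege \cite[Proposition 3.2]{nrt}. Assuming $\|\C_i\|\le\delta$, they expand matrix powers to obtain \eqref{eq:layers} with $(N+1)^2\delta$ in place of $2c$, and they remark that a much longer proof gives $N^2\delta$. Lemma \ref{lem:layers} gives $2(N-1)\delta$.

The two lemmas yield the convergence theorem for arbitrary depth.

\begin{theorem}
\label{thm:conv}
For any depth and any widths, every solution of \eqref{eq:flow} that starts in $\Omega$ is defined for all $t\ge0$, stays in a compact subset of $\Omega$, and converges to a critical point of $F$.
\end{theorem}

\subsection{Optimality with a single hidden layer}

Now let $N=2$ and $\kappa:=\kappa_1$. The gradient becomes
\begin{equation}
\label{eq:grad2}
\nabla F(K_1,K_2)=(K_2^\top G,\;GK_1^\top),\qquad G:=\nabla J(K_2K_1).
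\end{equation}
An equilibrium is called spurious if $G\neq0$.

\begin{theorem}
\label{thm:saddle}
Let $N=2$ and $\kappa\ge\min(m,n)$. At every equilibrium $(K_1,K_2)\in\Omega$ of \eqref{eq:flow}, either $K_2K_1=K^*$, or the Hessian of $F$ has both a negative and a positive eigenvalue. In particular, every equilibrium is a global minimizer or a strict saddle.
\end{theorem}

The proof moves a single layer in a direction that leaves the product fixed. Then $G$ is fixed too, so \eqref{eq:grad2} can be differentiated by inspection. Perturbations that preserve the product were used by Laurent and von Brecht \cite{laurent} to study local minima of linear networks. The strict saddle property is known for the square loss \cite{kawaguchi,zhu}, and closely related second-order results for general costs are in \cite{ha}.

Appendix \ref{apx:saddles} shows directly that a gradient flow converges to strict saddles only from a null set. This gives the last part of the result.

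\begin{corollary}
\label{cor:ae}
Let $N=2$ and $\kappa\ge\min(m,n)$. For every initialization in $\Omega$ outside a null set, the solution of \eqref{eq:flow} converges to a pair $(K_1,K_2)$ with $K_2K_1=K^*$.
\end{corollary}

\begin{remark}
\label{rem:general}
The width condition cannot be lowered when $K^*$ has full rank, since a narrower network cannot represent $K^*$. Also, the proofs use the cost only through Proposition \ref{prop:lqr}. They therefore cover any $\Sigma_0\succ0$ and any output feedback $u=KCx$ with $C$ invertible. Indeed, a change of state coordinates makes $\Sigma_0=I$, and the linear isomorphism $K\mapsto KC$ preserves properties (a)--(c).
\end{remark}

\section{Analysis of a two-state example}
\label{sec:example}

The following example shows why it helps to move only one layer. Let $n=m=\kappa=2$, $A=\diag(-1,-2)$, $Q=\diag(2,8)$, $R=I$, and
\[
B=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
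K_1=\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad
K_2=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
The pair $(A,B)$ is controllable and $K_2K_1=0\in\Kst$. The gradient formula \eqref{eq:gradJ} of Appendix \ref{apx:proofs}, with $P_0=\diag(1,2)$ and $L_0=\diag(1/2,1/4)$, gives
\[
G=2B^\top P_0L_0=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad K_2^\top G=0,\qquad GK_1^\top=0.
\]
So $(K_1,K_2)$ is a spurious equilibrium.

The proof in \cite{oss} looks for negative curvature among directions $(X,Y)$ with $K_2X=0$ and $YK_1=0$. For this it takes two vectors, one in $\ker K_2$ and one in $\ker K_1^\top$, with positive inner product. Here these kernels are spanned by the coordinate vectors $e_1$ and $e_2$ respectively, so no such pair exists, and this case would need a further argument.

Moving one layer requires no such pair. Replacing $K_1$ by $K_1+se_1e_1^\top$ leaves the cost unchanged, while by \eqref{eq:grad2} the gradient becomes $(0,se_1e_1^\top)$. The Hessian thus has a zero diagonal entry in a nonzero row, so it is indefinite.

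\section{Conclusions}
\label{sec:conclusions}

This paper reproved the convergence results of \cite{oss} under weaker width assumptions. Boundedness at any depth (Theorem \ref{thm:conv}) came from the Cauchy--Schwarz inequality applied to one signal. The strict saddle property (Theorem \ref{thm:saddle}) came from the first-order formula \eqref{eq:grad2}. Almost everywhere optimality (Corollary \ref{cor:ae}) then needed only a comparison of two solutions. As in \cite{oss}, optimality is proved for one hidden layer only. Deeper networks can have spurious equilibria with zero Hessian, such as the origin when $A$ is Hurwitz, and the argument of Appendix \ref{apx:saddles} does not apply to them.

\begin{thebibliography}{99}
\small

\bibitem{absil}
P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

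\bibitem{arora}
S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{bah}
B. Bah, H. Rauhut, U. Terstiege, and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference}, 11(1):307--353, 2022.

\bibitem{bates}
P. W. Bates and C. K. R. T. Jones. Invariant manifolds for semilinear partial differential equations. \emph{Dynamics Reported}, 2:1--38, 1989.

\bibitem{bu}
J. Bu, A. Mesbahi, and M. Mesbahi. Policy gradient-based algorithms for continuous-time linear quadratic control. arXiv:2006.09178, 2020.

\bibitem{chitour}
Y. Chitour, Z. Liao, and R. Couillet. A geometric approach of gradient descent algorithms in linear neural networks. \emph{Mathematical Control and Related Fields}, 13(3):918--945, 2023.

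\bibitem{ojs}
A. C. B. de Oliveira, D. D. Jatkar, and E. D. Sontag. On the convergence of overparameterized problems: Inherent properties of the compositional structure of neural networks. arXiv:2511.09810, 2025.

\bibitem{oss}
A. C. B. de Oliveira, M. Siami, and E. D. Sontag. Convergence analysis of gradient flow for overparameterized LQR formulations. \emph{Automatica}, 182:112504, 2025. References are to the version arXiv:2408.15456.

\bibitem{du}
S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{fazel}
M. Fazel, R. Ge, S. Kakade, and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{ha}
W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM Journal on Optimization}, 30(4):2927--2955, 2020.

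\bibitem{jin}
C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In \emph{International Conference on Machine Learning}, 2017.

\bibitem{kawaguchi}
K. Kawaguchi. Deep learning without poor local minima. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{laurent}
T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{lee}
J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In \emph{Conference on Learning Theory}, 2016.

\bibitem{levine}
W. Levine and M. Athans. On the determination of the optimal constant output feedback gains for linear multivariable systems. \emph{IEEE Transactions on Automatic Control}, 15(1):44--48, 1970.

\bibitem{loj}
S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982/1983}, Universit\`a di Bologna, 115--117, 1984.

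\bibitem{mohammadi}
H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanovi\'c. Convergence and sample complexity of gradient methods for the model-free linear--quadratic regulator problem. \emph{IEEE Transactions on Automatic Control}, 67(5):2435--2450, 2022.

\bibitem{musat}
A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

\bibitem{nrt}
G. M. Nguegnang, H. Rauhut, and U. Terstiege. Convergence of gradient descent for learning linear neural networks. \emph{Advances in Continuous and Discrete Models}, 2024:23, 2024. References are to the version arXiv:2108.02040.

\bibitem{panageas}
I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. In \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem{shub}
M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

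\bibitem{sparse}
\emph{Strict saddle avoidance and escape times in sparse optimization without strict complementarity}. Preprint, arXiv:2612.49702.

\bibitem{zhu}
Z. Zhu, D. Soudry, Y. C. Eldar, and M. B. Wakin. The global optimization geometry of shallow linear neural networks. arXiv:1805.04938, 2018.

\end{thebibliography}

\appendix

\section{Gradient Systems near Strict Saddles}
\label{apx:saddles}

The proposition below and its discrete-time analogue are usually derived from the center-stable manifold theorem \cite{lee,oss,panageas}. Our proof is a version of the invariant cone argument of invariant manifold theory (see, e.g., \cite{bates}). In optimization, pairs of trajectories are compared in \cite{jin} to show that the region where gradient descent stalls is thin. Null Lipschitz graphs are obtained by a graph transform in \cite{musat} and by cones in \cite{sparse}. For a gradient flow, the shifted Hessian itself defines a suitable cone, so no splitting into stable and unstable coordinates is needed. The final covering step is that of \cite{oss,panageas}.

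\begin{proposition}
\label{prop:avoid}
Let $F$ be a $C^2$ function on an open set $\Omega\subseteq\R^p$. The initial points from which the solution of $\dot x=-\nabla F(x)$ converges to a strict saddle of $F$ form a null set.
\end{proposition}

\noindent\textbf{Proof.}
Let $H$ be the Hessian at a strict saddle $\bar x$. For small $\mu>0$, the symmetric matrix $T:=H+\mu I$ is invertible and satisfies $\langle w,Tw\rangle<0$ for some vector $w$. Fix such $\mu$ and $w$, and let $\sigma>0$ be the least singular value of $T$. Choose a closed ball $U\subset\Omega$ centered at $\bar x$ on which $\|\nabla^2F-H\|\le\sigma$. Let $W$ be the set of points whose solutions stay in $U$ for all $t\ge0$. It is closed, by continuous dependence on initial conditions.

Take two solutions $x(t)$ and $y(t)$ that start in $W$, and set
\[
d:=x-y,\qquad r:=\nabla F(x)-\nabla F(y)-Hd,\qquad q:=\langle d,Td\rangle.
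\]
The mean value inequality on $U$ gives $|r|\le\sigma|d|\le|Td|$. Since $\dot d=-Hd-r=\mu d-(Td+r)$,
\[
\dot q=2\mu q-2\langle Td,\,Td+r\rangle\le2\mu q.
\]
Hence $q(0)\ge e^{-2\mu t}q(t)$. As $q$ is bounded, letting $t\to\infty$ gives $q(0)\ge0$. So $d(0)$ is not a nonzero multiple of $w$. In other words, each line parallel to $w$ meets $W$ at most once, and $W$ is null by Fubini's theorem.

Each strict saddle has such a ball, and by Lindel\"of's lemma the interiors of countably many of them, $U_1,U_2,\dots$, cover all strict saddles. Let $W_j$ be the corresponding null sets. A solution that converges to a strict saddle eventually stays in some $U_j$, so it lies in $W_j$ at some integer time $k$. Its initial point is then in the image of $W_j$ under the time-$(-k)$ map of the flow. That map is $C^1$ on its open domain, so the image is null. There are only countably many pairs $(j,k)$, which finishes the proof. \qed

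\section{Proofs of the Main Results}
\label{apx:proofs}

\noindent\textbf{Proof of Proposition \ref{prop:lqr}:}
(a) For $K\in\Kst$, equation \eqref{eq:lyap} is a nonsingular linear system for $P_K$ whose coefficients are polynomial in $K$. By Cramer's rule, $J$ is rational with no poles in $\Kst$.

(b) If $J(K)\le\alpha$, taking the trace of \eqref{eq:lyap} gives
\[
\lambda_{\min}(R)\|K\|^2\le-2\tr(P_KA_K)\le2\alpha\,(\|A\|+\|B\|\|K\|),
\]
so the sublevel set is bounded. Let $K$ be the limit of a sequence in it. The corresponding solutions of \eqref{eq:lyap} are positive definite with trace at most $\alpha$, so a subsequence converges to some $P\succeq0$ that solves \eqref{eq:lyap} at $K$ and has $\tr P\le\alpha$. If $A_Kv=\lambda v$ with $0\ne v\in\mathbb{C}^n$, then
\[
2\operatorname{Re}(\lambda)\,v^*Pv=-v^*(K^\top RK+Q)v<0,
\]
so $\operatorname{Re}\lambda<0$. Thus $K\in\Kst$ and $J(K)=\tr P\le\alpha$, and the sublevel set is closed.

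(c) Let $K,K+\Delta\in\Kst$ and $E:=B^\top P_K+RK$. Subtracting the two Lyapunov equations shows that $X:=P_{K+\Delta}-P_K$ satisfies
\[
A_{K+\Delta}^\top X+XA_{K+\Delta}+\Delta^\top E+E^\top\Delta+\Delta^\top R\Delta=0.
\]
With $L_K:=\int_0^\infty e^{A_Kt}e^{A_K^\top t}\,dt\succ0$, which is continuous in $K$, it follows that
\begin{equation}
\label{eq:diff}
J(K+\Delta)-J(K)=\tr\big[(2\Delta^\top E+\Delta^\top R\Delta)L_{K+\Delta}\big].
\end{equation}
The first-order term gives
\begin{equation}
\label{eq:gradJ}
\nabla J(K)=2EL_K=2(B^\top P_K+RK)L_K.
\end{equation}
At a critical point, therefore, $E=0$, and \eqref{eq:diff} is positive whenever $\Delta\ne0$. So every critical point is a strict global minimizer, and there is at most one. A minimizer exists by (b), and it is critical because $\Kst$ is open. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:conserve}:}
By \eqref{eq:flow},
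\[
\dot K_iK_i^\top=-(K_N\cdots K_{i+1})^\top\,\nabla J(\Kb)\,(K_i\cdots K_1)^\top=K_{i+1}^\top\dot K_{i+1}.
\]
Adding this identity to its transpose gives $\dot\C_i=0$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:layers}:}
By \eqref{eq:C}, $\|K_{i+1}\|^2\le\|K_i\|^2+\|\C_i\|$, so $\|K_i\|^2\le\|K_1\|^2+c$ for all $i$. It is therefore enough to show that $a:=\|K_1\|^2-c$ is at most $\|\Kb\|^{2/N}$, and we may assume $a>0$.

Choose a unit vector $z_0$ with $|K_1z_0|=\|K_1\|$, and let $z_i:=K_iz_{i-1}$ and $g_i:=|z_i|^2/|z_{i-1}|^2$. Suppose that $1\le i<N$ and $z_i\neq0$. By Cauchy--Schwarz, $|z_i|^2=\langle z_{i-1},K_i^\top z_i\rangle\le|z_{i-1}|\,|K_i^\top z_i|$, that is, $|K_i^\top z_i|^2\ge g_i|z_i|^2$. Together with \eqref{eq:C}, this gives
\[
g_{i+1}=\frac{|K_i^\top z_i|^2-z_i^\top\C_iz_i}{|z_i|^2}\ge g_i-\|\C_i\|.
\]
Since $g_1=\|K_1\|^2$, induction shows that $g_i\ge\|K_1\|^2-\sum_{j<i}\|\C_j\|\ge a>0$, and hence $z_i\ne0$, for all $i\le N$. Therefore $\|\Kb\|^2\ge|z_N|^2=g_1\cdots g_N\ge a^N$. \qed

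\medskip
\noindent\textbf{Proof of Theorem \ref{thm:conv}:}
Along the solution, $\dot F=-|\nabla F|^2\le0$. So, for as long as the solution exists, $\Kb$ stays in the set $S:=\{K\in\Kst\mid J(K)\le F(\K(0))\}$, which is compact by Proposition \ref{prop:lqr}(b). By Lemma \ref{lem:conserve}, the number $c$ keeps its initial value $c_0$. By Lemma \ref{lem:layers}, the solution stays in
\[
\Big\{\K\;\Big|\;\Kb\in S\ \text{ and }\ \|K_i\|^2\le\max_{K\in S}\|K\|^{2/N}+2c_0\ \text{ for all }i\Big\}.
\]
This set is closed, bounded and contained in $\Omega$, so the solution exists for all $t\ge0$. Since $F$ is analytic by Proposition \ref{prop:lqr}(a), Proposition \ref{prop:loj} gives convergence to a critical point. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:saddle}:}
Let $\K=(K_1,K_2)$ be an equilibrium with $K_2K_1\ne K^*$, and let $H:=\nabla^2F(\K)$. By Proposition \ref{prop:lqr}(c) and \eqref{eq:grad2}, we have $G\ne0$, $K_2^\top G=0$ and $GK_1^\top=0$. In particular, $\rank K_2<m$ and $\rank K_1<n$.

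If $\kappa\ge m$, choose $\gamma\neq0$ with $K_2\gamma=0$ and $v$ with $Gv\ne0$, and let $D:=(\gamma v^\top,0)$. Otherwise $\kappa\ge n$; choose $\gamma\ne0$ with $\gamma^\top K_1=0$ and $v$ with $v^\top G\ne0$, and let $D:=(0,v\gamma^\top)$. In both cases the product of the layers is constant on the line $\K+sD$, and so is $G$. Differentiating \eqref{eq:grad2} along this line gives, respectively,
\[
HD=(0,\;Gv\gamma^\top)\qquad\text{or}\qquad HD=(\gamma v^\top G,\;0).
\]
Thus $HD\ne0$ and $\langle D,HD\rangle=0$. Consequently
\[
\langle D+\varepsilon HD,\;H(D+\varepsilon HD)\rangle=2\varepsilon|HD|^2+O(\varepsilon^2)
\]
takes both signs near $\varepsilon=0$, and $H$ has eigenvalues of both signs. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:ae}:}
By Theorem \ref{thm:conv}, each solution converges to an equilibrium in $\Omega$. By Theorem \ref{thm:saddle}, the limit either satisfies $K_2K_1=K^*$ or is a strict saddle. By Proposition \ref{prop:avoid}, the second case occurs only for a null set of initializations. \qed

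\end{document}
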